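\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\leak}{leak}

\title{On Keeping Costs Anonymous against Byzantine Coalitions\\
in Aggregate Games over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
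\maketitle

\begin{abstract}
We study equilibrium computation in strictly monotone aggregate games over a
connected synchronous network with private links. A fixed coalition of any size
may send arbitrary messages, and it observes the aggregate decision at every
iteration. We give an algorithm that hides which honest player has which cost
within each connected component of the honest subgraph. Over the infinite
horizon, the leakage in total variation is at most any prescribed $\eps>0$ with
finite messages. It is zero if messages have unlimited precision, or if the
coalition follows the protocol. No convergent algorithm with independent private
randomness hides a reassignment across components. The iterates converge to the
exact equilibrium if deviations eventually stop, at a linear rate for strongly
monotone Lipschitz games. With $N$ players, an iteration takes $3N-1$
communication rounds. The result extends a theorem of Gade, Winnicki and Bose,
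which requires an honest-but-curious coalition and a connected, non-bipartite
honest subgraph.
\end{abstract}

\section{Introduction}

In an aggregate game, each player's cost is determined by her own action and the
total action of all players. Cournot markets are the standard example. Players
who can talk only to their neighbors can find an equilibrium by alternating
gradient steps with estimates of the total \cite{KNS}. The messages they
exchange, however, can reveal their costs to their competitors.

Gade, Winnicki and Bose \cite{GWB} address this problem with locally balanced
perturbations. Their algorithm converges to the exact equilibrium. They prove
that the observations of an honest-but-curious coalition are consistent with
every reassignment of costs among the other players, provided those players
induce a connected graph that is not bipartite. Later work measures leakage by
Kullback--Leibler divergence \cite{Lin}, differential privacy
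\cite{Ye,WN,MM} or pointwise maximal leakage \cite{Cheng}. To our knowledge, the
adversary in all of these analyses only listens. A competitor who wants to learn
a cost has little reason to be so restrained.

\subsection{Our Contributions}

We strengthen the main theorem of \cite{GWB} in four respects; see
Theorem~\ref{th:main}.

First, the coalition may be Byzantine. It can deviate arbitrarily and can contain
any number of players. As in \cite{GWB}, it has unbounded computing power and
sees the aggregate decision at every iteration.

Second, we find the exact graph condition. A reassignment of costs can be hidden
if and only if it preserves every component of the honest subgraph. Odd cycles
play no role, and the algorithm need not know who is corrupted.

Third, the guarantee concerns the probability law of the entire infinite
execution, and not only the set of possible executions. The leakage is at most
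$\eps$ with symbols whose length grows as $\log(1/\eps)$. It is zero if a symbol
may carry a real number, as it does in \cite{GWB}.

Fourth, when nobody deviates, the iterates do not depend on the random masks.
This gives linear convergence for strongly monotone Lipschitz games. The price is
more communication per iteration, which we quantify in Section~\ref{sec:alg}.

The main difficulty is that the coalition can make honest players \emph{act}
differently and then read the effect from the aggregate. We prevent this with an
agreement step whose certificates are null vectors of sums of random rank-one
matrices.

\section{Aggregate Games, Adversaries and the Loss of Privacy}

\subsection{The Game and the Network}

The players $\Vc=\{1,\dots,N\}$, $N\ge2$, are the nodes of a connected undirected
graph $\G$. They communicate in synchronous rounds over private links. Each
player knows $N$, her label and her set of neighbors $\Nc_i\not\ni i$. In an
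\emph{algorithm}, a player's messages and decisions are measurable functions of
her data, her private random seed and the messages she has received. Seeds are
independent, and seeds and messages take values in standard Borel spaces.

Player $i$ chooses $x_i$ in a nonempty compact convex set $\Xc_i\subset\R^d$ and
pays $f_i(x_i,\bar x)$, where $\bar x=\sum_jx_j$. The cost is continuously
differentiable, and it is convex in her own action when the other actions are
fixed. Put
\[
g_i(x_i,y)=\nabla_1f_i(x_i,y)+\nabla_2f_i(x_i,y),\qquad
\phi(x)=\big(g_i(x_i,\bar x)\big)_{i\in\Vc}.
\]
We assume that $\phi$ is strictly monotone on $\Xc=\prod_i\Xc_i$, and that
$g_i(x_i,\cdot)$ is $\bar L$-Lipschitz on $\R^d$ for every $x_i\in\Xc_i$. These
are the assumptions of \cite{GWB}, with the Lipschitz bound stated on all of
$\R^d$ because estimates of the aggregate need not be feasible. We write
$F=(f_i,\Xc_i)_{i\in\Vc}$ for the game.

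In a Cournot game with price $a-b\bar x$ and production costs $c_i$, we have
$g_i(x_i,y)=c_i'(x_i)-a+b(x_i+y)$.

\subsection{The Equilibrium}

Under these assumptions there is a unique Nash equilibrium $x^*$
\cite[Chapters 1 and 2]{FP}. It satisfies
\begin{equation}\label{eq:fix}
x^*=\proj_{\Xc}[x^*-\alpha\phi(x^*)]\qquad\text{for every }\alpha>0.
\end{equation}

\subsection{The Earlier Private Algorithm}

In \cite{GWB}, all players start from a common point $v_i^0=x_i^0$. Player $i$
draws perturbations with $\sum_{j\in\Nc_i}r_{ij}^k=0$ and $r^k_{ii}=0$, sends
$v_i^k+\alpha_kr_{ij}^k$ to neighbor $j$, and computes
\begin{equation}\label{eq:old}
\begin{gathered}
\hat v_i^k=\sum_jW_{ij}(v_j^k+\alpha_kr_{ji}^k),\qquad
x_i^{k+1}=\proj_{\Xc_i}[x_i^k-\alpha_kg_i(x_i^k,N\hat v_i^k)],\\
v_i^{k+1}=\hat v_i^k+x_i^{k+1}-x_i^k .
\end{gathered}
\end{equation}
The matrix $W$ is doubly stochastic and has the same positive weight on every
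link.

\subsection{The Adversary and the Measure of Privacy}

The adversary controls a fixed set $\Ac\subsetneq\Vc$. The honest players
$\Hc=\Vc\setminus\Ac$ induce the subgraph $\G(\Hc)$. The adversary's \emph{view}
consists of
\begin{enumerate}
\item[(A)] the data and seeds of the players in $\Ac$;
\item[(B)] all messages on links with an endpoint in $\Ac$;
\item[(C)] the honest aggregate $\sum_{i\in\Hc}x_i^k$ at every iteration $k$.
\end{enumerate}
An \emph{honest-but-curious} adversary follows the algorithm. For such an
adversary, item (C) is equivalent to observing $\bar x^k$, as in \cite{GWB}. A
\emph{Byzantine} adversary chooses its messages by any measurable rule from its
view so far, including the honest messages of the current round.

For a permutation $\pi$ of $\Hc$, let $F^\pi$ be the game in which each $i\in\Hc$
has the data $(f_{\pi(i)},\Xc_{\pi(i)})$ and the players in $\Ac$ keep their own.

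\begin{definition}[Leakage]
Fix an algorithm and an adversary. The leakage $\leak(F,\pi)$ is the total
variation distance between the laws of the complete infinite views under $F$ and
under $F^\pi$.
\end{definition}

The adversary's rule may depend on the pair of games. Given a fair choice between
$F$ and $F^\pi$, it identifies the right one with probability at most
$(1+\leak(F,\pi))/2$. Privacy in the sense of \cite{GWB} asks that every view
possible under $F$ be possible under every $F^\pi$.

\subsection{Two Breaches of Algorithm \eqref{eq:old}}\label{sec:breach}

\emph{A bipartite honest subgraph.} Let $\G$ be a triangle, $\Ac=\{3\}$,
$\Xc_i=[-1,1]$ and $x^0=0$. Take $f_1=x_1\bar x$ and $f_i=x_i^2/2$ for $i=2,3$.
This game is strongly monotone. The adversary sees $r_{13}^0$ and $r_{23}^0$.
Since $r_{12}^0=-r_{13}^0$ and $r_{21}^0=-r_{23}^0$, it knows $\hat v_1^0$ and
$\hat v_2^0$. It then observes
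$x_1^1+x_2^1=\proj_{[-1,1]}[-3\alpha_0\hat v_1^0]$. If the two honest costs were
exchanged, $\hat v_2^0$ would appear in this formula instead. So it tells the two
games apart whenever the two projections differ.

\emph{One deviating player.} Let $\G$ be complete on four nodes and $\Ac=\{4\}$.
The honest subgraph is now connected and not bipartite. Consider a Cournot game
with $b>0$ and $\Xc_i=[0,C_i]$. In the first iteration, player 4 sends $-M$ to
player 1 and $+M$ to players 2 and 3. For any fixed law of the perturbations,
$(x_1^1,x_2^1,x_3^1)=(C_1,0,0)$ with probability tending to one as $M\to\infty$.
The honest aggregate then equals the capacity of player 1.

Stronger masking does not stop the second attack, because the leak is through
(C). It is also not enough for a player to pause when she notices an
inconsistency. If all honest players but one pause, the change in the aggregate
is the gradient step of the remaining player.

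\section{The Algorithm and Its Guarantees}\label{sec:alg}

The algorithm is built around one requirement. In each honest component, either
everybody takes a step with the same estimate of the aggregate, or nobody moves.

Fix $\eps\in[0,1)$, step sizes $\alpha_k>0$ and mesh sizes $h_k\in(0,1]$. Let
$B_k=\lceil(k+1)/h_k\rceil$. Iteration $k$ computes in a ring $\K$, whose elements
we call \emph{symbols}.
\begin{itemize}
\item If $\eps>0$, then $\K=\Z/q_k\Z$, where $q_k$ is the least prime with
\begin{equation}\label{eq:q}
q_k>\max\{2NB_k,\ 5N^4(k+1)(k+2)/\eps\}.
\end{equation}
\item If $\eps=0$, then $\K$ is the ring of $2$-adic integers and $q_k=\infty$. A
symbol is then an infinite bit string, and a uniform symbol has independent fair
bits.
\end{itemize}
In both cases $\K$ is an integral domain, its uniform law is translation
invariant, and the integers in $[-NB_k,NB_k]$ have distinct images in $\K$.

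The masked vectors lie in $\K^d\times(\K^{N\times N})^N$. Such a vector $m$ has a
block $m[0]\in\K^d$ and one matrix block $m[s]$ for each player $s$. Missing or
malformed messages are replaced by fixed defaults.

\begin{algorithm}\label{alg}
Set $x_i^0=\proj_{\Xc_i}[0]$. In iteration $k\ge0$, each player $i$ performs the
following steps, using fresh independent randomness.
\begin{enumerate}
\item \emph{Encode.} Round $x_i^k/h_k$ to a nearest point $n_i$ of
$\{-B_k,\dots,B_k\}^d$, with a common rule for ties. For each $s\ne i$, draw
uniform vectors $w_{is},z_{is}\in\K^N$. Put
\[
u_i[0]=n_i,\qquad u_i[i]=0,\qquad u_i[s]=w_{is}z_{is}\T\quad(s\in\Vc\setminus\{i\}).
\]

\item \emph{Mask} (one round). Send a uniform vector $r_{ij}$ to each neighbor
$j$, and put
\[
m_i=u_i+\sum_{j\in\Nc_i}(r_{ij}-r_{ji}).
\]

\item \emph{Sum} ($N-1$ rounds). Flood $m_i$, labelled by $i$, with block $i$
replaced by zero. Keep and forward the first copy received for each other label.
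Let $T_i$ be the sum of the $N$ flooded vectors held, and put
\[
Y_i=T_i[0],\qquad S_i=T_i[i]+m_i[i].
\]
If $\det S_i=0$, compute by a fixed rule a \emph{token} $t_i\in\K^N\setminus\{0\}$
with $t_i\T S_i=0$.

\item \emph{Check} (one round). Send $Y_i$ to all neighbors. Raise an alarm if
$\det S_i\ne0$ or if a neighbor reports a different value.

\item \emph{Spread} ($N-1$ rounds). If alarmed, tell all neighbors. Become alarmed
on being told.

\item \emph{Veto} (rounds $\ell=1,\dots,N-1$). Messages are lists containing at
most one candidate token for each player. A candidate $t$ for $s\neq i$
\emph{passes} the test of player $i$ if $t\ne0$ and $t\T w_{is}=0$.

An alarmed player vetoes at time $0$. A player who has not yet vetoed does so at
time $\ell$ if a list received in round $\ell$ has passing candidates for at least
$\ell$ players other than herself. After vetoing at time $\ell\le N-2$, she sends
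all her neighbors, in round $\ell+1$, those $\ell$ candidates together with her own
token, if she has one.

\item \emph{Update.} After a veto, set $x_i^{k+1}=x_i^k$. Otherwise let $y=h_kn$ if
$Y_i$ is the image of an integer vector $n\in[-NB_k,NB_k]^d$, let $y=0$ if it is
not, and set
\[
x_i^{k+1}=\proj_{\Xc_i}[x_i^k-\alpha_kg_i(x_i^k,y)].
\]
\end{enumerate}
\end{algorithm}

An iteration takes $3N-1$ rounds, and an honest player sends $O(Nd+N^4)$ symbols
on each of her links. For $\eps>0$, a symbol has $O(\log(N(k+2)/(\eps h_k)))$
bits. The algorithm uses no trusted setup and no broadcast channel.

\begin{theorem}\label{th:main}
Let $\G$ be connected, $\eps\in[0,1)$ and $\Ac\subsetneq\Vc$.
\begin{enumerate}
\item[(a)] \emph{Privacy.} Suppose $\pi$ maps each component of $\G(\Hc)$ to
itself. Under Algorithm~\ref{alg}, for every game $F$ and every Byzantine
adversary,
\[
\leak(F,\pi)\le\eps .
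\]
For an honest-but-curious adversary the leakage is zero, and every view possible
under $F$ is possible under $F^\pi$. In particular, these conclusions hold for all
$\pi$ when $\G(\Hc)$ is connected.

\item[(b)] \emph{Convergence.} Suppose that from some iteration on, all players
follow Algorithm~\ref{alg} from feasible decisions. If $\sum_k\alpha_k=\infty$,
$\sum_k\alpha_k^2<\infty$ and $h_k\le\alpha_k$, then $x^k\to x^*$ for every
realization of the seeds.

If $\phi$ is $\mu$-strongly monotone and $L$-Lipschitz, one may instead take
$\alpha_k=\mu/L^2$ and $h_k=\rho^{2k}$, for any $\rho\in(0,1)$ with
$\rho^2\ge1-\mu^2/L^2$. Then $\|x^k-x^*\|=O(\rho^k)$.

\item[(c)] \emph{Converse.} Suppose $\pi$ does not map each component of
$\G(\Hc)$ to itself. Consider any algorithm whose decisions converge in
probability to the equilibrium on all quadratic Cournot games. Then there is such
a game $F$ with $\leak(F,\pi)=1$ for the honest-but-curious adversary.
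\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Part (b) makes no promise during a
persistent attack. No algorithm can promise convergence to $x^*$ then, since a
corrupted player can use a false cost forever. Part (a) remains in force
throughout the attack.

\paragraph{Comparison with correlated perturbation.}
Part (a) removes the non-bipartite hypothesis and the passivity assumption from
\cite{GWB}. Section~\ref{sec:breach} shows that neither can be removed for
\eqref{eq:old} itself. Lin et al.\ \cite{Lin} give a Kullback--Leibler bound for
correlated perturbations in online games, which trades off against regret. Here
the iterates of an undisturbed run do not depend on $\eps$. Zero-sum link masks go
back to Chaum \cite{Chaum}, and have been used for consensus and optimization in
\cite{GKC,TW}. The honest-but-curious case of (a) is a direct application of that
idea. The substance of (a) is the Byzantine case with observation (C).

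\paragraph{Comparison with differential privacy.}
The algorithms of \cite{Ye,WN,MM} protect adjacent games against an eavesdropper
who reads every link. The first gives up exact convergence. The other two require
the gradient updates of adjacent games to agree near the equilibrium. We need
private links, and we hide only the assignment of costs to players. In return,
the reassigned costs may differ arbitrarily and the adversary may deviate. The two
kinds of guarantee are not comparable.

\paragraph{Comparison with cryptographic methods.}
Several ideas in Steps 4--6 are borrowed. Waidner \cite{Waidner} showed how
inconsistent broadcasts endanger anonymity, and protected the messages of Chaum's
protocol against them. Observation (C) additionally requires the players to agree
on whether to act. Step 6 is the relay rule of Dolev and Strong \cite{DS}.
Building unconditional signatures from anonymously submitted keys is due to Chaum
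and Roijakkers \cite{CR} and to Pfitzmann and Waidner \cite{PW}. Checking such a
setup before relying on it is due to Fitzi et al.\ \cite{Fitzi}, who obtain
detectable broadcast with small error on complete networks. The use of a sum of
random matrices to disclose a subspace is related to the passive protocols of
Halevi et al.\ \cite{HIKR}.

The part we believe to be new is the token construction and its analysis in
Lemma~\ref{lem:tokens}. A token needs a single masked sum, can be passed along any
number of honest links, and has error zero over the $2$-adic integers. This gives
agreement within every honest component of an arbitrary graph. Deterministic
protocols cannot achieve such agreement against $t$ faults when $N\le3t$ or the
connectivity is at most $2t$ \cite{FLM}.

\section{An Example}

Place ten Cournot suppliers on a ring. Every nonempty coalition leaves a union of
paths, so the theorem of \cite{GWB} gives no guarantee for any of them.

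Run Algorithm~\ref{alg} with $\alpha_k=h_k=(k+1)^{-0.51}$ and $\eps=2^{-40}$. An
iteration takes 29 rounds. For $k<1000$ the right side of \eqref{eq:q} is below
$2^{76}$, so a symbol has at most 77 bits. Suppose eight consecutive suppliers
collude and send whatever they like. Even if they know the two remaining costs and
watch the market forever, they match costs to suppliers with probability at most
$1/2+2^{-41}$, under a uniform prior.

Suppose instead that two opposite suppliers collude. The honest players then form
two paths of four. All $(4!)^2$ reassignments within the paths are hidden. By
Theorem~\ref{th:main}(c), no convergent algorithm hides any other reassignment in
all games.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Proving That Algorithm \ref{alg} Is Private}

Choose a spanning tree in each component of $\G(\Hc)$. The argument uses only the
links of these trees, so we allow the adversary to read and rewrite every other
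link.

For the next three lemmas, fix an iteration $k$, condition on everything before
it, and write $q=q_k$, with $1/\infty=0$. Fix a component $\Cc$ with tree $\Tc$.
We use two elementary facts.

\begin{enumerate}
\item[(F1)] An affine function on $\K^n$ that is not identically zero vanishes at a
uniform point with probability at most $1/q$. A nonzero constant never vanishes.
In any other case, fix all coordinates except one that has a nonzero coefficient.
At most one value of that coordinate is a root, because $\K$ is an integral
domain.

\item[(F2)] Let $(\Delta_i)_{i\in\Cc}$ have sum zero. Root $\Tc$, and add to the
mask that each non-root $i$ sends to her parent the sum of $\Delta_j$ over the
subtree of $i$. This changes the net mask $\sum_j(r_{ij}-r_{ji})$ of every
$i\in\Cc$ by exactly $\Delta_i$.
\end{enumerate}

For $s\in\Cc$, call $\kappa_s=(w_{is},z_{is})_{i\in\Cc\setminus\{s\}}$ the
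\emph{keys} for $s$. Let $\omega_s$ consist of two parts. The first is all the
randomness of the iteration, including the adversary's, except for $\kappa_s$ and
block $s$ of the masks on $\Tc$. The second is the list of flooded blocks
$m_i[s]$, $i\in\Cc\setminus\{s\}$.

\begin{lemma}\label{lem:mask}
For $s\in\Cc$, the keys $\kappa_s$ are independent of $\omega_s$, and
\[
S_s=E+\sum_{i\in\Cc\setminus\{s\}}w_{is}z_{is}\T,
\]
where $E$ is a function of $\omega_s$.
\end{lemma}

\begin{proof}
Write $m_i[s]=u_i[s]+a_i+b_i$, where $b_i$ is the net mask of $i$ in block $s$ on
the links of $\Tc$, and $a_i$ is the net mask on her other links. Masks are
exchanged in the first round, so the $a_i$ are functions of the first part of
$\omega_s$.

We have $\sum_{i\in\Cc}b_i=0$. By (F2), the additive map from the tree masks to
$(b_i)_{i\ne s}$ is onto. Hence $(b_i)_{i\ne s}$ is uniform and independent of
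$\kappa_s$ and of the first part of $\omega_s$. The same then holds for
$(m_i[s])_{i\neq s}$, which proves the independence.

The block $m_s[s]$ is never sent. Thus everything flooded in Step 3, and in
particular $T_s$, is a function of $\omega_s$. Summing the identity for $m_i[s]$
over $\Cc$ gives the claim with
\[
E=T_s[s]+\sum_{i\in\Cc}a_i-\sum_{i\in\Cc\setminus\{s\}}m_i[s].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tokens}
With probability at least $1-5N^3|\Cc|/q$, all of the following hold.
\begin{enumerate}
\item[(i)] If $s\in\Cc$ has a token, then $t_s\T w_{is}=0$ for every
$i\in\Cc\setminus\{s\}$.
\item[(ii)] If $s\in\Cc$, no candidate for $s$ passes the test of a player in $\Cc$
before $s$ has sent her token.
\item[(iii)] If $i$ and $j$ are adjacent in $\Tc$ and $s\in\Vc\setminus\{i,j\}$,
every candidate $t$ for $s$ that passes the test of $i$ satisfies $t\T w_{js}=0$.
\end{enumerate}
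\end{lemma}

\begin{proof}
(i) Fix $s$ and $i$, and write $w=w_{is}$ and $z=z_{is}$. By
Lemma~\ref{lem:mask}, $S_s=S'+wz\T$ with $S'$ independent of $(w,z)$. Condition on
$S'$ and $w$.

If $\det S'\ne0$, then $z\mapsto\det(S'+wz\T)$ is affine with a nonzero constant
term. By (F1), $s$ has a token with probability at most $1/q$.

If $\det S'=0$, choose $b\ne0$ with $S'b=0$. Any token satisfies
\[
0=t_s\T S_sb=(t_s\T w)(z\T b).
\]
So $t_s\T w\ne0$ forces $z\T b=0$, which has probability at most $1/q$.

Summing over the pairs $(s,i)$, claim (i) fails with probability at most
$|\Cc|^2/q$.

\medskip
(ii) Fix $s\in\Cc$. A player tests at most $N^2$ candidates for $s$, one per
neighbor and round. Until $s$ sends her token, the candidates that are presented
are determined by $\omega_s$, by the bit recording whether $\det S_s=0$, and by the
outcomes of the earlier tests of candidates for $s$ by players in $\Cc$.

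For each of the two values of the bit, consider the run in which the bit is forced
to that value and all those tests are declared to fail. Stop this run just before
$s$ sends her token. The two runs together contain at most $2|\Cc|N^2$ such tests,
and their candidates are functions of $\omega_s$. If (ii) fails for $s$, the first
offending test is one of them.

By Lemma~\ref{lem:mask} and (F1), a nonzero candidate that is a function of
$\omega_s$ is orthogonal to a given $w_{is}$ with probability at most $1/q$.
Summing over $s$, claim (ii) fails with probability at most $2|\Cc|^2N^2/q$.

\medskip
(iii) Fix the ordered pair $(i,j)$ and the player $s$. Consider a modified run in
which $i$ passes a nonzero candidate $t$ for $s$ only when
$t\T w_{is}=t\T w_{js}=0$. The true and modified runs coincide until $i$ is
presented with a candidate for which
\begin{equation}\label{eq:split}
t\T w_{is}=0\quad\text{and}\quad t\T w_{js}\ne0 .
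\end{equation}
It therefore suffices to bound the probability of \eqref{eq:split} in the modified
run.

For $\lambda\in\K$, apply the substitution
\[
w_{is}\mapsto w_{is}+\lambda w_{js},\qquad
z_{js}\mapsto z_{js}-\lambda z_{is},\qquad
r_{ij}[s]\mapsto r_{ij}[s]-\lambda w_{js}z_{is}\T .
\]
Each altered variable is translated by a function of unaltered ones, so the joint
law of the randomness is preserved. The substitution adds $\lambda w_{js}z_{is}\T$
to $u_i[s]$ and subtracts the same matrix from $u_j[s]$. The change in $r_{ij}[s]$
cancels both changes, so every masked vector is unchanged. The modified test of
$i$ and the test of $j$ are unchanged as well. The adversary does not see
$r_{ij}$. Hence all messages after Step 2 of the modified run are unchanged.

Let $t$ be the candidate for $s$ that $i$ receives from a given neighbor in a given
round of the modified run, with $t=0$ if there is none. For every $\lambda$, the
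probability of \eqref{eq:split} equals
\[
\Prob\big(t\T w_{is}+\lambda\,t\T w_{js}=0,\ \ t\T w_{js}\ne0\big).
\]
Averaging over a uniform $\lambda$ and using (F1) bounds this by $1/q$. There are
at most $N^2$ choices of neighbor and round, $N$ choices of $s$, and $2|\Cc|$
ordered pairs $(i,j)$. So (iii) fails with probability at most $2N^3|\Cc|/q$.

Adding the three bounds proves the lemma.
\end{proof}

Say that $\Cc$ \emph{agrees} in an iteration if either all its players veto, or
none of them vetoes and all hold the same $Y_i$.

\begin{lemma}\label{lem:agree}
If (i)--(iii) of Lemma~\ref{lem:tokens} hold, then $\Cc$ agrees.
\end{lemma}

\begin{proof}
Suppose a player in $\Cc$ raises an alarm in Step 4. The diameter of $\Tc$ is at
most $N-1$, so all of $\Cc$ is alarmed after Step 5, and all of $\Cc$ vetoes.

Suppose now that no player in $\Cc$ raises an alarm in Step 4. Then all of them
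have tokens. They also hold the same $Y_i$, because neighbors in $\Tc$ compared
their values. Since $\Tc$ is connected, it remains to show that if $i$ vetoes and
$j$ is her neighbor in $\Tc$, then $j$ vetoes.

Let $i$ veto at time $\ell$, and assume $j$ has not vetoed by that time. Then $j$
has not sent her token. By (ii), none of the $\ell$ passing candidates held by $i$
is for $j$. They are therefore for $\ell$ distinct players outside $\{i,j\}$, which
gives $\ell\le N-2$.

In round $\ell+1$, player $j$ receives these candidates together with $t_i$. The
former pass her test by (iii), and the latter passes by (i). She thus holds passing
candidates for $\ell+1$ players other than herself, and she vetoes.
\end{proof}

Sum the bound of Lemma~\ref{lem:tokens} over components and iterations. By
\eqref{eq:q}, the probability that some component ever fails to agree is at most
\begin{equation}\label{eq:fail}
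\sum_{k\ge0}\frac{5N^4}{q_k}\le\eps\sum_{k\ge0}\frac1{(k+1)(k+2)}=\eps .
\end{equation}

We now couple a run on $F$ with a run on $F^\pi$, whose variables carry tildes. The
two runs use the same adversary seed and the same vectors $w_{is}$ and $z_{is}$. We
show by induction that, as long as all components have agreed in the run on $F$,
the two views coincide and
\begin{equation}\label{eq:perm}
\tilde x_i^k=x_{\pi(i)}^k\qquad\text{for all }i\in\Hc .
\end{equation}
For $k=0$ this follows from the initialization.

Assume it holds at iteration $k$. Then $\tilde n_i=n_{\pi(i)}$. Since $\pi$
preserves components, the vectors $\Delta_i=n_i-\tilde n_i$ sum to zero over each
component. Obtain the masks of the second run from those of the first by applying
(F2) to block $0$ on each tree. This shift is determined by the past, so the new
masks are again uniform and independent of the past and of the other fresh
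randomness.

The shift alters only messages on tree links, which the adversary does not see, and
it gives $\tilde m_i=m_i$ for all $i\in\Hc$. In Steps 3--6, honest players use only
their masked vectors, their $w_{is}$ and the messages they receive. These steps are
therefore identical in the two runs. In particular, the runs have the same values
$Y_i$ and the same vetoes.

If all components agree, then $i$ and $\pi(i)$ either both stay put or both use the
same $y$. Player $i$ in $F^\pi$ has the data of player $\pi(i)$ in $F$, so
\eqref{eq:perm} holds at $k+1$. The honest aggregates at $k+1$ then coincide too,
which completes the induction. After a failure of agreement, continue the two runs
with independent randomness.

The complete views differ only on the event bounded in \eqref{eq:fail}. Hence
$\leak(F,\pi)\le\eps$.

Finally, suppose nobody deviates. The masks then cancel, so that
\begin{equation}\label{eq:honest}
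Y_i=\sum_{j\in\Vc}n_j,\qquad S_i=\sum_{j\ne i}w_{ji}z_{ji}\T\qquad\text{for all }i.
\end{equation}
Each $S_i$ has rank at most $N-1$. There is no alarm and no veto, and every
component agrees for every realization of the seeds. The coupling thus turns each
run on $F$ into a run on $F^\pi$ with the same view. This proves part (a). \qed

\subsection{Proving That Algorithm \ref{alg} Converges}

Take $k$ so large that all players follow the algorithm and
$\Xc_i\subseteq[-k,k]^d$ for all $i$. By \eqref{eq:honest}, nobody vetoes and all
players use $y=h_k\sum_jn_j$. Since $\|y-\bar x^k\|\le N\sqrt d\,h_k$, we have
\[
x^{k+1}=\proj_{\Xc}\big[x^k-\alpha_k(\phi(x^k)+e^k)\big],\qquad
\|e^k\|\le ch_k,\qquad c=\bar LN^{3/2}\sqrt d .
\]
Projections are nonexpansive, so \eqref{eq:fix} gives
\begin{equation}\label{eq:step}
\|x^{k+1}-x^*\|\le\big\|x^k-x^*-\alpha_k(\phi(x^k)-\phi(x^*)+e^k)\big\| .
\end{equation}

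Consider first diminishing steps, and put
$\Phi(x)=(\phi(x)-\phi(x^*))\T(x-x^*)\ge0$. The set $\Xc$ is bounded, $\phi$ is
bounded on it, and $h_k\le\min\{1,\alpha_k\}$. Squaring \eqref{eq:step} therefore
yields a constant $C$ such that
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\alpha_k\Phi(x^k)+C\alpha_k^2 .
\]
We conclude as in \cite{KNS,GWB}. The sequence
$\|x^k-x^*\|^2+C\sum_{j\ge k}\alpha_j^2$ is eventually nonincreasing. Hence
$\|x^k-x^*\|$ converges and $\sum_k\alpha_k\Phi(x^k)<\infty$. As
$\sum_k\alpha_k=\infty$, we have $\Phi(x^k)\to0$ along a subsequence. By
compactness, a further subsequence converges to a zero of the continuous function
$\Phi$. Strict monotonicity makes $x^*$ its only zero. So the limit of
$\|x^k-x^*\|$ is zero.

In the strongly monotone case, with $\alpha=\mu/L^2$,
\[
\|x-x^*-\alpha(\phi(x)-\phi(x^*))\|^2\le(1-2\alpha\mu+\alpha^2L^2)\|x-x^*\|^2
\le\rho^2\|x-x^*\|^2 .
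\]
By \eqref{eq:step},
\[
\rho^{-k-1}\|x^{k+1}-x^*\|\le\rho^{-k}\|x^k-x^*\|+\alpha c\rho^{k-1}.
\]
The last terms are summable, so $\rho^{-k}\|x^k-x^*\|$ is bounded. This proves part
(b). \qed

\subsection{Proving That the Graph Condition Is Necessary}

We use the partition argument of Chor and Kushilevitz \cite{CK} together with the
cut-and-paste identity for Hellinger affinity \cite{BJKS}.

Consider Cournot games with $\Xc_i=[0,2]$, price $N+3-\bar x$, and production costs
$x_i^2/2+\zeta_ix_i$ with $\zeta_i\in\{0,1\}$. For $d>1$, fix the remaining
coordinates at zero. The Jacobian of $\phi$ is $2I+\mathbf 1\mathbf 1\T$, so these
games are strongly monotone. Solving $\phi(x)=0$ gives the interior equilibrium
\begin{equation}\label{eq:cournot}
\bar x^*=\frac{N(N+3)-\sum_j\zeta_j}{N+2},\qquad
x_i^*=\frac{N+3-\zeta_i-\bar x^*}{2}\in\Big[\frac12,\frac32\Big].
\end{equation}

Choose a component $\Cc$ with $\pi(\Cc)\ne\Cc$, and let $\nu\ge1$ be the number of
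$i\in\Cc$ with $\pi(i)\notin\Cc$. Since $\G$ is connected and $\G(\Hc)$ is not,
$\Ac$ is nonempty. Let $F$ have $\zeta_i=1$ on $\Cc$ and $\zeta_i=0$ elsewhere.

For $a,b\in\{0,1\}$, define a game $F_{ab}$ as follows. The players in $\Cc$ have
their data from $F$ if $a=0$ and from $F^\pi$ if $a=1$. The index $b$ makes the same
choice for $\Hc\setminus\Cc$. Then $F_{00}=F$ and $F_{11}=F^\pi$. The sum
$\sum_j\zeta_j$ equals $|\Cc|+\nu$ in $F_{01}$ and $|\Cc|-\nu$ in $F_{10}$.

Let $P^n_{ab}$ be the law, under $F_{ab}$, of the seeds of $\Ac$ and the first $n$
rounds of messages on links touching $\Ac$. This transcript determines the
decisions of the corrupted players up to that time. By \eqref{eq:cournot}, those
decisions converge in probability to different limits under $F_{01}$ and $F_{10}$.
So the total variation distance between $P^n_{01}$ and $P^n_{10}$ tends to one.

The sets $\Cc$ and $\Hc\setminus\Cc$ have independent seeds and share no link. Given
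the transcript so far, their seeds remain independent, because each side's seeds
are constrained only by that side's own messages. Thus the next messages of $\Cc$
are drawn from a kernel that depends only on $a$ and the transcript. Those of
$\Hc\setminus\Cc$ are drawn independently from a kernel that depends only on $b$ and
the transcript. The messages of $\Ac$ are functions of the transcript.

Replace each pair of kernels by its average to obtain a reference law. With respect
to this law, $P^n_{ab}$ has a density of the form $p_ap'_b$. It follows that
\[
\int\sqrt{dP^n_{00}\,dP^n_{11}}=\int\sqrt{p_0p_0'p_1p_1'}
=\int\sqrt{dP^n_{01}\,dP^n_{10}}\longrightarrow0 .
\]
Total variation distance is at least one minus this affinity, and the transcript is
part of the view. Hence $\leak(F,\pi)=1$, which proves part (c). \qed

\section{Conclusions}

In a strictly monotone aggregate game over a synchronous network with private
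links, the reassignments of costs that can be hidden from a fixed coalition are
exactly those within honest components. The answer is the same for passive and
Byzantine coalitions, up to an arbitrarily small leakage when messages are finite.
This privacy is compatible with exact convergence once deviations stop.

Two questions remain open. We do not know whether finite messages can give leakage
exactly zero against every Byzantine coalition that observes the aggregate. We also
do not know how far the communication per iteration can be reduced.

\end{document}
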